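# A geometric mean law for modular Markov chain Monte Carlo, with application to multimodal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular Markov chain Monte Carlo (MCMC) runs one constrained chain in each compartment of a partition and recovers the compartment probabilities from attempted crossings. We study how much the best choice of partition and weights can gain. The cost of an ordinary reversible chain is governed by its slowest relaxation time. We show that with $L$ compartments this role passes to the geometric mean of the $L$ slowest relaxation times. The lower bound holds for every reversible kernel. The upper bound uses $4L$ compartments and loses a polynomial factor. It holds for the Gibbs sampler on every target on the cube whose log density has bounded partial derivatives. Both bounds account for the estimation of the compartment probabilities as well as for mixing within compartments. For these targets, a modular scheme of polynomial cost exists if and only if there are only polynomially many slow eigenfunctions, whatever the scales and shapes of the modes.

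## 1 Introduction

A Markov chain with local moves can take exponentially long, in the dimension, to pass between two modes of its target. Stratified methods avoid waiting for this passage. They sample several regions separately and then determine how the regions should be weighted.

Park (2026) introduced a method of this kind, modular MCMC, in which the regions form a partition. A move that would leave a compartment is recorded and then rejected. The records define a small stochastic matrix whose invariant distribution gives the weights. Park proved a central limit theorem for a fixed partition, and combined the method with tempering to handle modes of unequal scales.

This leaves open which targets the method can handle efficiently, and how many compartments it needs. A partition must meet two conflicting requirements. Each constrained chain must mix quickly, which suggests cutting the space at its bottlenecks. Crossings must also be seen often, but a bottleneck is precisely where they are rare.

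We show that the best compromise is determined by the spectrum. Let $\tau_1\ge\tau_2\ge\cdots$ be the relaxation times of the global kernel, and let
$$\Gamma_L=(\tau_1\tau_2\cdots\tau_L)^{1/L}.$$
Our contributions are as follows.

1. We prove a finite-sample error bound for modular MCMC (Section 2). It is governed by the product $tK$ of the relaxation time within compartments and Kemeny's constant of the chain between compartments.
2. We prove that $tK\ge\Gamma_L/8$ for every reversible kernel, every partition into $L$ compartments and all weights. We also bound from below the run length that is actually needed (Section 3).
3. Our main result is a converse. For single-coordinate samplers on the cube, at most $4L$ compartments achieve a cost of $\Gamma_L$ times a polynomial factor (Section 4).
4. We deduce a necessary and sufficient condition for modular MCMC to have polynomial cost (Section 4). No tempering is needed.

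The converse is an existence theorem. We do not give an efficient procedure for finding the partition.

## 2 Modular Markov chain Monte Carlo and its finite-sample error

Let $M$ be a Markov kernel on $\mathcal X$ that is reversible with respect to $\pi$. For $A\subset\mathcal X$, put
$$\mathcal E_A(f)=\frac12\int_{A\times A}\{f(x)-f(y)\}^2\,\pi(dx)M(x,dy),\qquad \mathcal E=\mathcal E_{\mathcal X}.$$
For $j\ge1$, the $j$-th relaxation time is
$$\tau_j=\inf_U\ \sup_{0\ne f\in U}\frac{\|f\|^2}{\mathcal E(f)},$$
where $U$ ranges over closed subspaces of $L^2(\pi)$ of codimension at most $j$. When the spectrum is discrete, the eigenvalues of $I-M$ are $0\le 1/\tau_1\le1/\tau_2\le\cdots$.

A *design* is a partition $\mathcal X=A_1\sqcup\cdots\sqcup A_L$ into sets of positive probability, together with weights $w_i\ge1$. Write $\pi_i=\pi(\cdot\mid A_i)$. We study Algorithm 1 of Park (2026), with the weights introduced through a Metropolis correction of $M$.

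**Algorithm 1** (Modular MCMC with run length $n$).

1. Independently for each $i$, start a chain from $\pi_i$ and repeat the following $n$ times. From the current state $x$, draw $y\sim M(x,\cdot)$. If $y\in A_i$, move to $y$. If $y\in A_j$ with $j\neq i$, stay at $x$ and add one to the counter $C_{ij}$ with probability $\min(1,w_j/w_i)$.
2. Let $\hat\pi_ih$ be the average of $h$ along chain $i$. Let $\hat Q$ be the stochastic matrix with off-diagonal entries $C_{ij}/n$.
3. If $\hat Q$ has a unique invariant distribution $\hat p$, return
$$\hat\pi h=\frac{\sum_i(\hat p_i/w_i)\,\hat\pi_ih}{\sum_i\hat p_i/w_i}.$$
Otherwise the algorithm fails.

Three numbers describe a design. The first is $W=\sum_iw_i\pi(A_i)$. The second is the local relaxation time $t$, the smallest number $t\ge1$ such that
$$\int_{A_i}(f-\pi_if)^2\,d\pi\le t\,\mathcal E_{A_i}(f)\qquad\text{for all } i \text{ and } f.$$
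For the third, note that $Q=\mathbb E\hat Q$ is reversible with respect to $p_i=w_i\pi(A_i)/W$. If $0,\gamma_1,\dots,\gamma_{L-1}$ are the eigenvalues of $I-Q$, Kemeny's constant is $K=1+\sum_j1/\gamma_j$.

All proofs are given in the supplementary material.

**Proposition 1.** *For every design, every $h$ with $|h|\le1$ and every $\epsilon\in(0,1]$,*
$$\mathbb P\big(\text{Algorithm 1 fails or }|\hat\pi h-\pi h|>\epsilon\big)\le\frac{136\,L^2W\,tK}{n\epsilon^2}.$$

The bound does not involve the smallest positive entry of $Q$. This matters because many possible transitions will never be observed.

Let $n_L(\epsilon)$ be the smallest $n$ for which some design with at most $L$ compartments has the following two properties.

- The constrained chains have time to relax, that is, $t\le n$.
- For every $h$ with $|h|\le1$, Algorithm 1 returns a value within $\epsilon$ of $\pi h$ with probability at least $3/4$.

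The total number of draws from $M$ is then at most $Ln_L(\epsilon)$.

### 2.1 Comparison with other analyses of stratified sampling

The closest error analyses concern the eigenvector method for umbrella sampling. Thiede et al. (2016) and Dinner et al. (2020) bound its asymptotic variance, and Lee, Santana-Gijzen and Weare (2026) give non-asymptotic guarantees. These works start from given bias functions or collective variables. Decomposition theorems for spectral gaps also start from a given decomposition (Madras and Randall, 2002; Jerrum et al., 2004). Here we optimize over all partitions.

Oveis Gharan and Trevisan (2014), improving on Tanaka (2011), use a higher eigenvalue to partition a graph into a few well-connected sets. That addresses mixing within compartments. Crossings between their sets can still be exponentially rare, so it does not control the estimation of the weights.

## 3 A limit on the speedup of modular MCMC

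**Proposition 2.** *Let $M$ be any reversible kernel.*

*(a) Every design with $L$ compartments satisfies $tK\ge\Gamma_L/8$.*

*(b) For all $k,L\ge1$ and $\epsilon\in(0,1]$,*
$$n_L(\epsilon)\ge\max\left\{\tau_L,\ \frac{(\tau_1\cdots\tau_k)^{1/(L+k-1)}}{8L^2}\right\}.$$

The bound by $\tau_L$ is the classical bracketing inequality; see Tanaka (2011, Lemma 6) for graphs. The product has a different origin. The matrix $\hat Q$ has a unique invariant distribution only if the observed transitions contain a spanning tree, and the total weight of the spanning trees is a product of eigenvalues. This link between trees and small eigenvalues is familiar in metastability (Wentzell, 1972).

In particular, if $\tau_1$ is exponential in the dimension, a bounded number of compartments leaves the cost exponential, however the boundaries and weights are chosen.

## 4 Attaining the limit for multimodal targets

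No converse holds for arbitrary kernels, since no partition helps a two-state chain that rarely jumps. We work under the following assumptions.

**Assumption 1.** $\mathcal X=[0,1)^d$ with $d\ge2$, and $\pi\propto e^{-V}$, where $|V(x)-V(y)|\le G\|x-y\|_1$ for some $G\ge1$.

**Assumption 2.** The reversible kernel $M$ updates one uniformly chosen coordinate. The law of the new value is at least $e^{-G}$ times Lebesgue measure on $[0,1)$.

Under Assumption 1, the random-scan Gibbs sampler satisfies Assumption 2. So does single-coordinate Metropolis with uniform proposals. Barriers of height proportional to $Gd$ are allowed, and nothing is assumed about the number or geometry of the modes. Below, $C$ denotes a universal constant.

**Proposition 3** (Main result). *Suppose that Assumptions 1 and 2 hold, and let $r\ge k\ge1$ be integers. There is a design with at most $2k+2r$ compartments such that*
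$$t\le(de^Gr)^C\tau_k,\qquad K\le(de^Gr)^C\prod_{j=1}^k\Big(\frac{\tau_j}{\tau_k}\Big)^{1/r},\qquad W\le(de^Gr)^C.$$

Taking $k=r=L$ gives $tK\le(de^GL)^C\Gamma_L$ with at most $4L$ compartments, which is the converse of Proposition 2(a). For run lengths we obtain the following law.

**Corollary 1** (Geometric mean law). *Under Assumptions 1 and 2, for all integers $L,m\ge1$,*
$$n_{4L}(\epsilon)\le\frac{(de^GL)^C}{\epsilon^2}\,\Gamma_L\qquad\text{and}\qquad n_L(\epsilon)\ge\frac{\Gamma_{mL}^{\,m/(m+1)}}{8L^2}.$$

**Corollary 2** (Criterion for polynomial cost). *Under Assumptions 1 and 2, for every $k$,*
$$n_{4k\lceil Gd\rceil}(\epsilon)\le(de^Gk)^C\,\tau_k/\epsilon^2 .$$
*For a sequence of targets with $G=O(\log d)$ and fixed $\epsilon$, the following are equivalent.*

*(i) For some $L=L(d)$, both $L$ and $n_L(\epsilon)$ are bounded by polynomials in $d$.*

*(ii) For some $k=k(d)$, both $k$ and $\tau_k$ are bounded by polynomials in $d$.*

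**Corollary 3** (Exponential rates). *Under Assumptions 1 and 2, fix $G$, $\epsilon$, $k$ and $L\ge4k$. Suppose that $d^{-1}\log\tau_j\to\Delta_j$ for $j\le k$, with $\Delta_k=0$, and put $\Delta=\sum_j\Delta_j$. Then*
$$\frac{\Delta}{L+k-1}\le\liminf_{d\to\infty}\frac{\log n_L(\epsilon)}{d}\le\limsup_{d\to\infty}\frac{\log n_L(\epsilon)}{d}\le\frac{2\Delta}{L-2k-1}.$$

The stationary starts in Algorithm 1 are not essential for the upper bounds. Section S4.7 shows that a burn-in within the same cost can replace them.

### 4.1 Construction of the partition

We first build overlapping weight functions, called windows, from the resolvent of a discretized chain at time scale $\tau_k$. There are at most $k$ windows for the wells. Further windows, obtained from hitting probabilities, bridge pairs of adjacent wells. Every window relaxes in time $\tau_k$, up to a polynomial factor.

A bridge has much less mass than the wells it joins. We therefore connect it to them by windows whose masses form geometric progressions, as in multilevel splitting (Glasserman et al., 1999). A determinant inequality shows that the total logarithmic length of these progressions is at most about $2\sum_{j\le k}\log(\tau_j/\tau_k)$.

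Finally, we turn the windows into disjoint sets. Inside each small cell, a window value $\psi$ is represented by a box whose volume is proportional to $\psi$, in the spirit of slice sampling (Neal, 2003). High dimension helps here. A box of exponentially small relative volume can have sides that are only polynomially short, so a single-coordinate sampler still moves through it easily.

### 4.2 Comparison to other results for multimodal sampling

Simulated and parallel tempering can be exponentially slow when modes have unequal scales (Woodard et al., 2009). Lee and Santana-Gijzen (2025) obtain polynomial bounds from warm starts, under conditions on tilted versions of the mixture components. Koehler et al. (2024) use the same spectral condition as Corollary 2, but initialize from samples of the target, which already carry the correct mode weights. In our setting the information supplied is the design, and Algorithm 1 estimates the mode weights from crossings.

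For example, let $\pi$ be a mixture of $k$ product densities, each satisfying Assumption 1. This includes truncated isotropic Gaussians of different scales. For the Gibbs sampler, the Dirichlet form of a mixture dominates the mixture of the Dirichlet forms. Considering functions with mean zero under every component gives $\tau_k\le d$, as in Koehler et al. (2024). For fixed $G$, Corollary 2 then gives polynomial cost with $O(kd)$ compartments.

An efficient general procedure for finding the design should not be expected. In a related black-box model, even perturbed mixtures of two Gaussians require exponentially many queries (Ge et al., 2018).

## 5 Conclusion

With the best design, modular MCMC replaces the slowest relaxation time by a geometric mean of relaxation times. Under Assumptions 1 and 2 with $G=O(\log d)$, the only obstacle to polynomial cost is having more than polynomially many slow eigenfunctions.

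Our compartments are finely interleaved, the exponent $C$ is not optimized, and the overhead is exponential in $G$. It remains open when geometrically simple compartments attain the law, and whether the upper bound extends to kernels such as Hamiltonian Monte Carlo.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3, 319–329.

Dinner, A. R., Thiede, E. H., Van Koten, B. and Weare, J. (2020). Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* 8, 1139–1188.

Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

Glasserman, P., Heidelberger, P., Shahabuddin, P. and Zajic, T. (1999). Multilevel splitting for estimating rare event probabilities. *Oper. Res.* 47, 585–600.

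Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14, 1741–1765.

Koehler, F., Lee, H. and Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309, 557–580.

Lee, H. and Santana-Gijzen, M. (2025). Sampling from multimodal distributions with warm starts. arXiv:2512.17977.

Lee, H., Santana-Gijzen, M. and Weare, J. (2026). Sampling with collective variables: relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.

Maas, J. (2011). Gradient flows of the entropy for finite Markov chains. *J. Funct. Anal.* 261, 2250–2292.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12, 581–606.

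Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31, 705–767.

Oveis Gharan, S. and Trevisan, L. (2014). Partitioning into expanders. *Proc. SODA*. arXiv:1309.3223.

Park, J. (2026). Modular Markov chain Monte Carlo with application to multimodal sampling. arXiv:2605.01198.

Tanaka, M. (2011). Multi-way expansion constants and partitions of a graph. arXiv:1112.3434.

Thiede, E. H., Van Koten, B., Weare, J. and Dinner, A. R. (2016). Eigenvector method for umbrella sampling enables error analysis. *J. Chem. Phys.* 145, 084115.

Wentzell, A. D. (1972). On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$. *Soviet Math. Dokl.* 13, 65–68.

Woodard, D. B., Schmidler, S. C. and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* 14, 780–804.

# Supplementary material

## S1 Standard results

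**Matrix forest theorem** (Chaiken, 1982). Let $\mathcal L$ be a matrix with zero row sums and off-diagonal entries $-q_{ij}\le0$. Give each spanning forest, directed toward its roots, the weight $\prod q_{ij}$ over its edges. Then
$$\det(xI+\mathcal L)=\sum_{\text{forests}}x^{\#\text{roots}}\times\text{weight}.$$
Let $Z_i$ be the total weight of the spanning trees rooted at $i$, and let $Z=\sum_iZ_i$. Thus $Z$ is the product of the eigenvalues of $\mathcal L$, with one zero omitted. The invariant distribution is unique exactly when $Z>0$, and it then equals $(Z_i/Z)_i$. For a stochastic matrix $Q$ we take $\mathcal L=I-Q$ and write $Z_i(Q)$ and $Z(Q)$.

**Cheeger's inequality** (Lawler and Sokal, 1988). Suppose that, for a reversible chain, every set of probability $a\le1/2$ has stationary outflow at least $\varphi a$. Then the spectral gap is at least $\varphi^2/2$.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Suppose that $X$ has independent coordinates, and let $X^{(c)}$ be obtained by resampling coordinate $c$. Then $\operatorname{Var}f(X)\le\frac12\sum_c\mathbb E\{f(X)-f(X^{(c)})\}^2$.

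## S2 Proof of Proposition 1

Put $\eta=4t/n$. We may assume that $L\eta K\le1$, since otherwise the bound exceeds one.

By the spectral theorem, the average of a function $g$ along chain $i$ has variance at most $2t\operatorname{Var}_{\pi_i}(g)/n$. Given numbers $(a_j)_{j\ne i}$, split each increment of $\sum_ja_jC_{ij}$ into its conditional mean given the current state and a martingale difference. This gives
$$\operatorname{Var}\Big(\sum_{j\ne i}a_j\hat Q_{ij}\Big)\le\eta\sum_{j\ne i}Q_{ij}a_j^2. \tag{1}$$

The rows of $\hat Q$ are independent and unbiased, and $Z_i$ is affine in each row. Hence $\mathbb EZ_i(\hat Q)=Z_i(Q)$. For a set $S$ of rows and a choice $\mathbf j=(j_a)_{a\in S}$ of one off-diagonal entry in each, let $\partial_{S,\mathbf j}$ be the corresponding mixed derivative at $Q$. In the Taylor expansion of $Z_i(\hat Q)$, terms with different $S$ are orthogonal. Taking tensor products of the covariance bound (1), we get
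$$\operatorname{Var}Z_i(\hat Q)\le\sum_{S\ne\emptyset}\eta^{|S|}\sum_{\mathbf j}\Big(\prod_{a\in S}Q_{aj_a}\Big)(\partial_{S,\mathbf j}Z_i)^2.$$

The derivative $\partial_{S,\mathbf j}Z_i$ is a sum of weights of distinct forests with $|S|+1$ roots. By the matrix forest theorem, it is at most $Z(Q)$ times the elementary symmetric polynomial of degree $|S|$ in the $1/\gamma_j$. It is therefore at most $Z(Q)K^{|S|}$. Also,
$$\sum_{\mathbf j}\Big(\prod_{a\in S}Q_{aj_a}\Big)\partial_{S,\mathbf j}Z_i\le Z_i(Q),$$
because each tree is counted at most once. It follows that
$$\operatorname{Var}Z_i(\hat Q)\le Z_i(Q)Z(Q)\{(1+\eta K)^L-1\}\le2L\eta K\,p_i\,Z(Q)^2.$$

Let $y_i=WZ_i(\hat Q)/\{w_iZ(Q)\}$. Then $\mathbb Ey_i=\pi(A_i)$ and, since $w_i\ge1$, $\operatorname{Var}y_i\le2L\eta KW\pi(A_i)$. For $D=\sum_i|y_i-\pi(A_i)|$, the Cauchy–Schwarz inequality gives
$$\mathbb ED^2\le\sum_i\frac{\operatorname{Var}y_i}{\pi(A_i)}\le\frac{8L^2WtK}{n}.$$
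If $D<1$, then $Z(\hat Q)>0$ and the algorithm does not fail. Its estimated compartment probabilities are $y_i/\sum_jy_j$, so
$$|\hat\pi h-\pi h|\le2D+\Big|\sum_i\pi(A_i)(\hat\pi_ih-\pi_ih)\Big|.$$
The last sum has mean zero and variance at most $2t/n$. Applying Markov's inequality to the squares, at levels $\epsilon/4$ for $D$ and $\epsilon/2$ for the sum, gives the constant $128+8=136$. ∎

## S3 Proof of Proposition 2

Consider a design with $L$ compartments and $t<\infty$. Let $Q^1$ be the matrix $Q$ for unit weights, so that $Q_{ij}\le Q^1_{ij}$ for $i\ne j$. Let $0\le\beta_1\le\dots\le\beta_{L-1}\le2$ be the eigenvalues of $I-Q^1$, with one zero omitted.

Let $\Pi f$ equal $\pi_if$ on $A_i$. Then $\|f-\Pi f\|^2\le t\mathcal E(f)$, which gives $\tau_j\le t$ for $j\ge L$. Moreover,
$$\mathcal E(\Pi f)\le2\mathcal E(f)+4\|f-\Pi f\|^2\le6t\,\mathcal E(f).$$
If $\Pi f$ is orthogonal to the first $j$ eigenvectors of $I-Q^1$, then $\|\Pi f\|^2\le\mathcal E(\Pi f)/\beta_j$. Hence
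$$\tau_j\le t+6t/\beta_j\le8t/\beta_j\qquad(j<L). \tag{2}$$

(a) The tree polynomial is increasing in the off-diagonal entries. So $\prod_j\beta_j=Z(Q^1)\ge Z(Q)\ge K^{-(L-1)}$. By (2), $\tau_1\cdots\tau_L\le(8tK)^L$.

(b) Suppose that the design and $n$ have the two properties defining $n_L(\epsilon)$. Then $n\ge t\ge\tau_L$. Put $q=1/(2nL^2)$. The probability that $C_{ij}>0$ for some pair with $Q^1_{ij}<q$ is at most $1/2$. The probability that $Z(\hat Q)>0$ is at least $3/4$. Therefore some spanning tree uses only entries $Q^1_{ij}\ge q$, and $\prod_j\beta_j\ge q^{L-1}$. By (2) and $\beta_j\le2$,
$$\tau_1\cdots\tau_k\le(8n)^k(2/q)^{L-1}\le(8L^2n)^{L+k-1}.$$
The right side increases with $L$, so the bound also covers designs with fewer compartments. ∎

## S4 Proof of Proposition 3

We write $a\lesssim b$ if $a\le(de^Gr)^Cb$ for a universal $C$, and $a\approx b$ if also $b\lesssim a$.

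### S4.1 A finite chain and its resolvent

Let $N=\lceil Gd\rceil$. Write $x=(z+u)/N$, where $z\in\mathcal Z=\{0,\dots,N-1\}^d$ labels a cell and $u\in[0,1)^d$. Let $\mu(z)$ be the probability of cell $z$. Since $V$ varies by at most one in a cell, $\pi$ has density within a factor $e$ of $\mu(z)$ in the coordinates $(z,u)$. Also, $\mu_{\min}:=\min_z\mu(z)\ge(Ne^G)^{-d}$.

Let $P(z,z')$ be the probability that one step of $M$ ends in cell $z'$, starting from $\pi$ conditioned on cell $z$. This chain is reversible with respect to $\mu$. Its Dirichlet form is the restriction of $\mathcal E$ to functions that are constant on cells, so its $j$-th relaxation time is at most $\tau_j$. Call two cells neighbors if they differ in exactly one coordinate. The chain moves only between neighbors, and $P(z,z')\ge e^{-G}/(dN)$ for each pair of neighbors.

Since $\tau_k\ge1/2$, the number $T=\max(1,\tau_k)$ is at most $2\tau_k$. Define
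$$R=\{I+T(I-P)\}^{-1}=\frac1{1+T}\sum_{l\ge0}\Big(\frac T{1+T}\Big)^lP^l.$$
This is the kernel of the chain $P$ run until an independent geometric time $\zeta$. It is reversible and positive semidefinite. The eigenvalues $0=\rho_0<\rho_1\le\cdots$ of $I-R$ satisfy
$$\rho_j\ge(1+\tau_j/T)^{-1}. \tag{3}$$
In particular, at most $k$ of them are below $1/2$.

If $s\ge0$ and $\psi=Rs$, then $(1+T)\psi=s+TP\psi$. With $H=2e^GdN$, this gives
$$\psi(z')\le H\psi(z)\ \text{ for neighbors},\qquad \max\psi\le H^d\min\psi. \tag{4}$$

### S4.2 Windows

For nonnegative functions $s$ and $\psi$ on $\mathcal Z$, define
$$\|f\|_s^2=\sum_z\mu(z)s(z)f(z)^2,$$
$$\mathcal D_s(f)=\sum_{y,z}\mu(y)s(y)R(y,z)\{f(z)-f(y)\}^2,$$
$$\mathcal F_\psi(f)=\frac12\sum_{z,z'}\mu(z)P(z,z')\min\{\psi(z),\psi(z')\}\{f(z)-f(z')\}^2.$$

**Lemma S1.** *For all $s\ge0$ and all $f$, we have $\mathcal D_s(f)\lesssim T\mathcal F_{Rs}(f)$.*

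*Proof.* The left side is linear in $s$, and the right side is homogeneous and superadditive. So we may take $s=\mathbf 1_{\{y\}}$ and $f(y)=0$. With $\psi=Rs$, reversibility gives $\mathcal D_s(f)=\|f\|_\psi^2$.

Let $v=1+\log(\max\psi/\psi)$, so that $1\le v\le1+d\log H$. As in Maas (2011), we use the logarithmic mean $(a-b)/(\log a-\log b)$. Let $c(z,z')$ be $\mu(z)P(z,z')$ times the logarithmic mean of $\psi(z)$ and $\psi(z')$. For $z\neq y$,
$$\sum_{z'}c(z,z')\{v(z)-v(z')\}=\mu(z)(P\psi-\psi)(z)=\frac{\mu(z)\psi(z)}T.$$
Picone's inequality states that $(a-b)^2\ge(p-q)(a^2/p-b^2/q)$ for $p,q>0$. Summing it over pairs gives
$$\frac12\sum_{z,z'}c(z,z')\{f(z)-f(z')\}^2\ge\sum_z\frac{f(z)^2}{v(z)}\cdot\frac{\mu(z)\psi(z)}T\ge\frac{\|f\|_\psi^2}{T(1+d\log H)}.$$
By (4), the left side is at most $H\mathcal F_\psi(f)$. ∎

A *window* is a function $\psi:\mathcal Z\to(0,1]$ with $\max\psi\le H^d\min\psi$ and
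$$\min_{c\in\mathbb R}\|f-c\|_\psi^2\lesssim T\mathcal F_\psi(f)\qquad\text{for all } f. \tag{5}$$
Multiplying a window by a constant in $(0,1]$ gives a window. Note that $\|f-c\|^2_{Rs}\le2\|f-c\|_s^2+2\mathcal D_s(f)$. By Lemma S1, a nonzero $s\ge0$ therefore yields a window $Rs$ whenever $Rs\le1$ and
$$\min_c\|f-c\|_s^2\lesssim\mathcal D_s(f)\qquad\text{for all } f. \tag{6}$$

### S4.3 Wells

Write $\Phi(A,B)=\sum_{y\in A,z\in B}\mu(y)R(y,z)$. The next lemma is a crude variant of the theorem of Oveis Gharan and Trevisan (2014). We apply it to $R$ rather than $P$, so that the square lost in Cheeger's inequality does not affect $T$.

**Lemma S2.** *There is a partition $B_1,\dots,B_\ell$ of $\mathcal Z$, with $\ell\le k$, and a number $\alpha\in(0,1]$, with $\alpha\gtrsim1$, having the following properties. The kernel $R$ constrained to $B_i$ has spectral gap $\gtrsim1$. The function $\psi_i=R\mathbf 1_{B_i}$ is at least $\alpha$ on $B_i$ and on its neighbors.*

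*Proof.* Let $\kappa=1+\log(1/\mu_{\min})$ and $\eta=1/(8k\kappa)$. Writing $m_i=\mu(B_i)$, minimize
$$\sum_{i<j}\Phi(B_i,B_j)+\eta\sum_im_i\log m_i$$
over partitions into at most $k+1$ nonempty sets. Merging sets of masses $a\le b$ increases $\sum_i m_i\log m_i$ by an amount between $a\log2$ and $a\kappa$.

No merger improves the minimizer. Hence $\Phi(B_i,B_j)\le\eta\kappa m_i$ for $j\ne i$, and $\Phi(B_i,B_i^c)\le m_i/8$. On the span of the indicators of the $B_i$, it follows that $\langle f,(I-R)f\rangle_\mu\le\|f\|^2/4$. By (3), there are at most $k$ sets.

Splitting a set is therefore permitted, and it does not improve the minimizer either. So $\Phi(S,B_i\setminus S)\ge\eta\mu(S)/2$ whenever $S\subset B_i$ and $\mu(S)\le m_i/2$. Cheeger's inequality gives a gap of at least $\eta^2/8$.

Let $y\in B_i$. If $\mu(y)\le m_i/2$, taking $S=\{y\}$ shows that $\psi_i(y)\ge\eta/2$. Otherwise $\Phi(B_i,B_i^c)\le m_i/8$ gives $\psi_i(y)\ge3/4$. By (4), we may take $\alpha=\eta/(2H)$. ∎

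The gap implies (6) for $s=\mathbf 1_{B_i}$. Thus $\psi_i$ is a window, with $\mu(\psi_i)=m_i$.

### S4.4 Bridges

For $i\ne j$, let $E_{ij}$ consist of the cells of $B_i$ with a neighbor in $B_j$ and the cells of $B_j$ with a neighbor in $B_i$. Let $\phi_{ij}(z)$ be the probability that the chain $P$, started at $z$, visits $E_{ij}$ at some time in $\{0,\dots,\zeta\}$. Put $F_{ij}=\alpha\mu(\phi_{ij})$.

**Lemma S3.** *If $E_{ij}\neq\emptyset$, then $\alpha\mu_{\min}\le F_{ij}\le\min(m_i,m_j)$, and there is a window $\chi_{ij}$ with*
$$\mu(\chi_{ij})\approx F_{ij},\qquad\chi_{ij}\gtrsim F_{ij}\Big(\frac{\psi_i}{m_i}+\frac{\psi_j}{m_j}\Big).$$

*Proof.* We drop the subscript $ij$. Since $\phi=1$ on $E$, we have $F\ge\alpha\mu_{\min}$. The function $s_0=(1+T)\phi-TP\phi$ vanishes off $E$, is positive on $E$, and satisfies $Rs_0=\phi$. Since $\psi_i\ge\alpha$ on $E$,
$$m_i\ge\mu(\phi\mathbf 1_{B_i})=\mu(s_0\psi_i)\ge\alpha\mu(s_0)=F, \tag{7}$$
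and likewise for $j$.

Let $\tilde R$ be $R$ with all moves between different wells rejected. It is positive semidefinite. Define $\sigma_l=\tilde R^l(\phi\mathbf 1_{B_i\cup B_j})$, which takes values in $[0,1]$. The gaps of Lemma S2 and the bound $\log(1/\mu_{\min})\lesssim1$ give an integer $l_0\lesssim1$ such that $\sigma_{l_0}$ is within a factor two of its mean on each of $B_i$ and $B_j$. Set
$$s=s_0+\sum_{l=0}^{l_0}\sigma_l,\qquad\chi=\frac{Rs}{l_0+2}.$$
Then $\chi\le1$ and $\mu(\chi)\approx F$. The pointwise lower bound follows from (7) and $\chi\gtrsim R\sigma_{l_0}$. It remains to verify (6).

Let $\bar f$ be the function equal, on each well $B_a$, to the $\mu$-mean $c_a$ of $f$ there. Minkowski's inequality under the measure $\mu(y)\sigma_l(y)\tilde R(y,z)$ gives
$$\|f-\bar f\|_{\sigma_l}\le\|f-\bar f\|_{\sigma_{l+1}}+\mathcal D_{\sigma_l}(f)^{1/2}.$$
Lemma S2 and the choice of $l_0$ give $\|f-\bar f\|^2_{\sigma_{l_0}}\lesssim\mathcal D_{\sigma_{l_0}}(f)$. Adding these inequalities,
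$$\|f-\bar f\|_{\sigma_l}^2\lesssim\mathcal D_s(f)\qquad(0\le l\le l_0). \tag{8}$$
Using $\psi_i\ge\alpha$ on $E$ again,
$$\begin{aligned}\alpha\|f-c_i\|_{s_0}^2&\le\sum_y\sum_{z\in B_i}\mu(y)s_0(y)R(y,z)\{f(y)-c_i\}^2\\&\le2\mathcal D_{s_0}(f)+2\|f-\bar f\|_{\sigma_0}^2\lesssim\mathcal D_s(f).\end{aligned}$$
The same holds with $c_j$ in place of $c_i$. Hence $\mu(s_0)(c_i-c_j)^2\lesssim\mathcal D_s(f)$. Since $\mu(\sigma_l)\le\mu(s_0)$, we may replace $\bar f$ by $c_i$ in (8). Summing proves (6) with $c=c_i$. ∎

### S4.5 A tree of bridges

The graph on the wells with edge weights $F_{ij}>0$ is connected. Choose a spanning tree of maximum weight, and root it at a well $o$ of largest mass. For $i\ne o$, let $i'$ be the parent of $i$ and put $F_i=F_{ii'}$. For every $i$, let $\bar m_i$ be the largest mass in the subtree rooted at $i$, including $i$ itself. Define
$$\Lambda=\prod_{i\ne o}\frac{m_i}{F_i}\ge1.$$

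**Lemma S4.** *We have*
$$\Lambda^{1/r}\lesssim\prod_{j=1}^k\Big(\frac{\tau_j}{\tau_k}\Big)^{1/r}\qquad\text{and}\qquad\prod_{i\ne o}\frac{\min(m_{i'},\bar m_i)}{F_i}\le\Lambda.$$

*Proof.* Let $\mathcal I$ be a set of wells. A path of $P$ from these wells to the others must visit some $E_{ij}$ with $i\in\mathcal I$ and $j\notin\mathcal I$. A union bound for the stationary chain gives
$$\sum_{i\in\mathcal I,\,j\notin\mathcal I}\Phi(B_i,B_j)\le\alpha^{-1}\sum_{i\in\mathcal I,\,j\notin\mathcal I}F_{ij}.$$
Each tree edge is a heaviest edge across the cut obtained by deleting it. Hence $\Phi(B_a,B_b)\le k^2F_i/\alpha$ whenever the edge $ii'$ lies on the tree path from $a$ to $b$. Applying the Cauchy–Schwarz inequality along these paths gives, for $g\in\mathbb R^\ell$,
$$\sum_{a<b}\Phi(B_a,B_b)(g_a-g_b)^2\le\frac{k^5}{\alpha}\sum_{i\ne o}F_i(g_i-g_{i'})^2.$$

Consider the Laplacian of the tree with conductances $F_i$ and masses $m_i$. The left side above is the form of $I-R$ on functions that are constant on wells. By the min–max principle, the $j$-th positive eigenvalue of the tree Laplacian is at least $\alpha k^{-5}\rho_j$. By the matrix forest theorem and $\sum_im_i=1$, the product of these eigenvalues is $\prod_{i\ne o}F_i/\prod_im_i$. Using (3) and $m_o\ge1/k$, we obtain
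$$\Lambda\le k\,(k^5/\alpha)^k\prod_{j=1}^k(1+\tau_j/T).$$
The first claim follows because $1+\tau_j/T\le2\tau_j/\tau_k$ and $r\ge k$.

For the second claim, fix $a>0$ and call a well heavy if its mass is at least $a$. To each $i\neq o$ with $\min(m_{i'},\bar m_i)\ge a$, assign a heavy well $v$ in its subtree that is closest to $i$. Then $i'$ is the nearest heavy proper ancestor of $v$, so $v$ determines $i$. Thus, for every $a$,
$$\#\{i\ne o:\min(m_{i'},\bar m_i)\ge a\}\le\#\{i\ne o:m_i\ge a\}.$$
After sorting, the first list of numbers is dominated term by term by the second. This proves the claim. ∎

### S4.6 The full collection of windows and its weights

Let $\theta=\Lambda^{-1/r}/2$. We construct windows $\omega_a$, each with a nominal mass $\nu_a\approx\mu(\omega_a)$ and a level $b_a$.

For well $i$, take $\omega_i=\min(1,\psi_i/\alpha)$, with nominal mass $m_i$ and level $\bar m_i$. This is a window because $\omega_i\approx\psi_i$, and it equals one on $B_i$.

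For each $i\ne o$, join $\omega_i$ to $\omega_{i'}$ by the following sequence of windows, all of level $\bar m_i$.

1. The windows $\nu\psi_i/m_i$, with nominal masses $\nu=\theta m_i,\theta^2m_i,\dots$, as long as $\nu>F_i$.
2. The bridge $\chi_{ii'}$, with nominal mass $F_i$.
3. The windows $\nu\psi_{i'}/m_{i'}$, with nominal masses $\nu=F_i/\theta,F_i/\theta^2,\dots$, as long as $\nu<\min(m_{i'},\bar m_i)$.

By Lemma S4, the total number $L$ of windows satisfies
$$L\le2\ell-1+\frac{2\log\Lambda}{\log(1/\theta)}\le2k+2r.$$

The windows form a tree rooted at $o$, and levels do not decrease toward the root. Let $a^+$ be the parent of window $a$. Set $w_a=b_a/\nu_a\ge1$. We claim that
$$\min(w_a,w_{a^+})\,\mu\big(\min(\omega_a,\omega_{a^+})\big)\gtrsim\theta b_a. \tag{9}$$

By the construction and Lemma S3, $\mu(\min(\omega_a,\omega_{a^+}))\gtrsim\min(\nu_a,\nu_{a^+})$. If $a^+$ is not a well, the two levels agree and the nominal masses differ by a factor of at most $1/\theta$. This gives (9).

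Suppose instead that $a$ ends the sequence from $i$ to $i'$. Then $\theta\min(m_{i'},\bar m_i)\le\nu_a\le m_{i'}$. Since $\bar m_{i'}\ge\max(m_{i'},\bar m_i)$,
$$\min(w_a,w_{i'})\,\nu_a=\min\Big(\bar m_i,\ \frac{\bar m_{i'}\nu_a}{m_{i'}}\Big)\ge\theta\bar m_i.$$
This proves (9) in all cases.

Finally, $\min\omega_a\ge H^{-d}\mu(\omega_a)\gtrsim(HNe^G)^{-d}$. Since $d/(d-1)\le2$,
$$\omega_a(z)^{1/(d-1)}\gtrsim1\qquad\text{for all } a \text{ and } z. \tag{10}$$

### S4.7 From windows to compartments

Number the windows $1,\dots,L$. Define
$$J_a(z)=\Big[\frac{a-1}L,\frac aL\Big)\times\Big[0,\ \omega_a(z)^{1/(d-1)}\Big)^{d-1},\qquad S_a=\{(z,u):u\in J_a(z)\}.$$
The sets $S_a$ are disjoint. The box $J_a(z)$ has volume $\omega_a(z)/L$, and all its sides are $\gtrsim1$ by (10).

If $a$ is not a well, let $A_a=S_a$. For well $i$, let $A_i$ consist of $S_i$ and all points with $z\in B_i$ that lie in no $S_a$. This is a partition of $\mathcal X$, and $\pi(A_a)\approx\nu_a$. We use the weights $w_a$ defined above.

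**The bound on $W$.** We have $w_a\pi(A_a)\approx b_a\le1$. Hence $1\le W\lesssim1$ and $p_a\approx b_a$.

**The bound on $K$.** Resampling the first coordinate within a cell moves between $S_a$ and $S_{a^+}$. By Assumption 2, the stationary flow of $M$ between these sets is $\gtrsim\mu(\min(\omega_a,\omega_{a^+}))$. By (9), $p_aQ_{aa^+}\gtrsim\theta b_a$. The subtree rooted at $a$ has $p$-mass $\lesssim b_a$. The Cauchy–Schwarz inequality along paths to the root now gives
$$\sum_ap_a(g_a-g_o)^2\lesssim\sum_{a\ne o}b_a(g_a-g_{a^+})^2\lesssim\theta^{-1}\langle g,(I-Q)g\rangle_p.$$
Hence $K\lesssim1/\theta$, and Lemma S4 gives the stated bound.

**The bound on $t$.** Fix $a$ and a function $f$. Let $u^{c,v}$ denote $u$ with coordinate $c$ replaced by $v$. Let $z$ and $z'$ be cells that agree outside coordinate $c$, possibly equal. Put $J=J_a(z)\cap J_a(z')$, which is the smaller of the two boxes, and
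$$e_c(z,z')=\int_J\int_0^1\mathbf 1[u^{c,v}\in J]\,\{f(z,u)-f(z',u^{c,v})\}^2\,dv\,du.$$
Summing over all such triples, Assumption 2 gives
$$\sum_{c,z,z'}\mu(z)e_c(z,z')\lesssim\mathcal E_{S_a}(f). \tag{11}$$

Let $g(z)$ be the Lebesgue average of $f(z,\cdot)$ on $J_a(z)$, and let
$$\xi(z)=\int_{J_a(z)}\{f(z,u)-g(z)\}^2\,du.$$
Since all sides are $\gtrsim1$, the Efron–Stein inequality gives $\xi(z)\lesssim\sum_ce_c(z,z)$.

For neighbors $z$ and $z'$, draw $u$ uniformly from $J$ and resample coordinate $c$ within $J$. Both $u$ and $u^{c,v}$ are uniform on $J$. Comparing $g(z)$ with $g(z')$ through $f(z,u)$ and $f(z',u^{c,v})$ yields
$$|J|\,\{g(z)-g(z')\}^2\lesssim\xi(z)+\xi(z')+e_c(z,z').$$
Here $|J|=\min\{\omega_a(z),\omega_a(z')\}/L$. Multiply by $\mu(z)P(z,z')$, sum, and use reversibility and (11). This gives
$$\sum_z\mu(z)\xi(z)+\mathcal F_{\omega_a}(g)\lesssim\mathcal E_{S_a}(f).$$
By (5), there is a constant $c_0$ such that
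$$\int_{S_a}(f-c_0)^2\,d\pi\lesssim\sum_z\mu(z)\xi(z)+\|g-c_0\|_{\omega_a}^2\lesssim T\,\mathcal E_{S_a}(f). \tag{12}$$

It remains to treat the extra points of a well $i$. For $z\in B_i$ we have $\omega_i(z)=1$, so $J_i(z)$ restricts only the first coordinate. From any point of $A_i\setminus S_i$, resampling $u_1$ uniformly in $[(i-1)/L,i/L)$ therefore lands in $S_i$. This move carries $\pi$ restricted to $A_i\setminus S_i$ to a measure $\lesssim\pi$ on $S_i$. By Assumption 2, its kernel is $\lesssim M$. Hence
$$\int_{A_i\setminus S_i}(f-c_0)^2\,d\pi\lesssim\mathcal E_{A_i}(f)+\int_{S_i}(f-c_0)^2\,d\pi.$$
Together with (12), this shows that $t\lesssim T\le2\tau_k$ and completes the proof of Proposition 3. ∎

**Burn-in.** Start chain $a$ uniformly in the box $J_a(z)$ of any one cell. By (10), the logarithm of its initial density relative to $\pi_a$ is $\lesssim1$. The lazy constrained chain contracts centered functions in $L^2(\pi_a)$ by a factor $1-1/(2t)$. For $\delta\le1/2$, a lazy burn-in of $\lesssim t\log(1/\delta)$ steps therefore brings all chains jointly within total variation distance $\delta$ of their stationary starts.

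## S5 Proofs of the corollaries

Apply Proposition 1 to the design of Proposition 3, with $n=\lceil544L^2WtK/\epsilon^2\rceil$. After enlarging $C$, this gives
$$n_{2k+2r}(\epsilon)\le\frac{(de^Gr)^C}{\epsilon^2}\,\tau_k\prod_{j=1}^k\Big(\frac{\tau_j}{\tau_k}\Big)^{1/r}. \tag{13}$$

*Corollary 1.* For the upper bound, take $k=r=L$ in (13). For the lower bound, take $k=mL$ in Proposition 2(b). That bound is trivial if $\Gamma_{mL}<1$.

*Corollary 2.* The ratio of the largest to the smallest value of the density is at most $e^{Gd}$. The Efron–Stein inequality for Lebesgue measure and Assumption 2 therefore give $\tau_1\le de^{G(d+1)}$. With $r=k\lceil Gd\rceil$, the product in (13) is at most $(2\tau_1)^{1/\lceil Gd\rceil}$, which is bounded by a universal constant. This proves the displayed bound and that (ii) implies (i). The converse follows from $n_L(\epsilon)\ge\tau_L$.

*Corollary 3.* The lower bound follows from Proposition 2(b). For the upper bound, take $r=\lfloor L/2\rfloor-k$ in (13), which satisfies $r\ge k$ and $r\ge(L-2k-1)/2$. ∎
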